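# When Can All Solutions Be Found Efficiently? A Dichotomy for Libraries of Regular Smooth Constraints Containing a Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of locating all ε-solutions is determined for systems assembled from variable bounds and a fixed finite library of nonlinear equalities and inequalities. The functions are assumed to be twice continuously differentiable, with nonzero gradients on their zero sets. The library must contain one inequality that compares two variables with an adjustable offset, such as $x\le y+z$, $x\le yz$ or $x\le\sqrt{yz}$. Under these assumptions, and unless P = NP, there are exactly two tractable cases. Either all constraints are closed under componentwise maximum (or all under minimum), or a single univariate change of variable makes all of them convex. In both cases, for bounds in a fixed compact interval, one linear program decides approximate feasibility, and for fixed ε all solutions are localized with polynomial delay. Every other such library is NP-hard at a fixed tolerance. The proof rests on a structure theorem: outside the first case, if every system has a connected solution set, then a convexifying change of variable exists.

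**Keywords:** Nonlinear systems, all solutions, hidden convexity, variable transformations, complexity dichotomy

## 1. Introduction

Locating every solution of a set of nonlinear equalities and inequalities within given bounds is NP-hard in general. Maranas and Floudas [13] showed how to do it by branch and bound with convex relaxations. They drew strength from special forms of the constraints, notably products of univariate functions and the exponential variable transformation. This leads to the question of which forms make the problem tractable. Since a large model usually repeats a few types of relation many times, the question is posed here for a fixed library of constraints and arbitrary systems built from it. Earlier work belongs to three groups: (i) sufficient conditions for tractability; (ii) classifications over finite domains; and (iii) classifications over the reals in the presence of addition.

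The first group contains two principal mechanisms. One is convexity after a change of variable, which underlies geometric programming [5] and its extensions [1], [6]. The other is closure under componentwise maximum or minimum [10]. These results leave open whether further mechanisms exist.

Over finite domains the answer is complete. Schaefer [15] listed the tractable Boolean libraries and proved all others NP-hard. Bulatov [3] and Zhuk [17] established the dichotomy for every finite domain.

Over the reals, the closest work assumes that the equality $x+y=z$ is available. Bodirsky, Jonsson and von Oertzen [2] proved that linear programming becomes NP-hard upon adding a semialgebraic relation that is not essentially convex, provided rational points witness the failure. Jonsson and Thapper [11] treated semilinear libraries with addition. Miltzow and Schmiermann [14] proved that addition together with suitable curved constraints is complete for the existential theory of the reals. They also remark that logarithms linearize $xy=z$, and suggest that such tricks are exceptional.

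Addition fixes the coordinate in which convexity is measured. A library of nonlinear inequalities comes with no preferred coordinate, and a hardness proof must start from the failure of every change of variable. This difficulty is resolved here for regular $\mathcal C^2$ libraries containing one adjustable comparison, which may itself be nonlinear. Within this class the two classical mechanisms are the only ones, unless P = NP.

The proof uses operations that preserve the constraints, as in the algebraic theory of constraint satisfaction [9]. Differentiating them produces a kernel of the kind used by Hanson [7] to generalize convexity. The main work is to obtain a second order estimate for this kernel, which need not be measurable, and to extract a change of variable from it. The precise statements are given in the next section.

## 2. Problem Description

Let $I\subseteq\mathbb R$ be an open interval. A *constraint* is a set

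$$C=\{\mathbf x\in I^k: g(\mathbf x)\le 0\}\qquad\text{or}\qquad C=\{\mathbf x\in I^k: h(\mathbf x)=0\},$$

where the function is $\mathcal C^2$ and its gradient does not vanish on its zero set. The *defining functions* of $C$ are $g$ in the first case and both $h$ and $-h$ in the second. Partial derivatives are written $g_i$. A *library* $\Gamma$ is a finite set of constraints. A *system* over $\Gamma$ in the variables $x_1,\dots,x_N$ is

$$
\begin{aligned}
&(x_{v(j,1)},\dots,x_{v(j,k_j)})\in C_j,\qquad C_j\in\Gamma,\quad j=1,\dots,M,\\
&\mathbf x^L\le\mathbf x\le\mathbf x^U .
\end{aligned}\qquad\textbf{(S)}
$$

A variable may be repeated within a constraint. The bounds lie in $I$ and may coincide. They are rational when **(S)** is the input of an algorithm, and real otherwise.

An *ε-solution* satisfies the bounds and makes every defining function in **(S)** at most ε. An *ε-localization* is a list of cells of a partition of $[\mathbf x^L,\mathbf x^U]$ into rectangles. The listed cells must have sides at most ε, cover all solutions, and each be supplied with an ε-solution that it contains.

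A *comparison* is an inequality constraint $c(x,y,z)\le0$ such that

- $c_x>0$, $c_y<0$ and $c_z\ne0$ throughout $I^3$;
- for every $t\in I$ there is a $z\in I$ with $c(t,t,z)=0$.

Examples are $x\le y+z$ on $\mathbb R$, and $x\le yz$, $xz\le y$ or $x\le\sqrt{yz}$ on $(0,\infty)$. A library on $\mathbb R$ with addition expresses the first of these through a slack variable.

The library is *order closed* if all its constraints are closed under componentwise maximum, or all are closed under componentwise minimum. It is *convexifiable* if there is a continuous, strictly increasing $\phi:I\to\mathbb R$ such that

$$\phi(C)=\{(\phi(x_1),\dots,\phi(x_k)):\mathbf x\in C\}$$

is convex for every $C\in\Gamma$.

For the algorithms, it is assumed that the functions can be evaluated at rational points of a fixed compact rectangle, within error δ, in time polynomial in $1/\delta$ and the length of the point.

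**THEOREM 1** *Let $\Gamma$ be a library containing a comparison.*

*(a) Suppose that $\Gamma$ is order closed or convexifiable, and fix a compact interval $K\subset I$. For systems with bounds in $K$, one can correctly report either "no solution exists" or "an ε-solution exists" in time polynomial in the input size and $1/\epsilon$. For every fixed $\epsilon>0$, an ε-localization can be listed with polynomial delay.*

*(b) Otherwise there is an $\epsilon_0>0$ for which it is NP-hard to distinguish systems with a solution from systems with no $\epsilon_0$-solution. This holds even with bounds drawn from a fixed finite set of rationals.*

In case (b), even producing the first entry of an $\epsilon_0$-localization, or reporting that it is empty, is NP-hard.

A set is *definable* if it is a coordinate projection of the solution set of a system. Definable sets are compact, and conjunctions and projections of them are definable. A *hole* is a definable subset of $I$ that is disconnected. The empty set is regarded as connected.

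**THEOREM 2** *Let $\Gamma$ contain a comparison and not be order closed. The following are equivalent:*

*(i) $\Gamma$ is convexifiable.*

*(ii) Every system over $\Gamma$ has a connected solution set.*

*(iii) $\Gamma$ has no hole.*

*(iv) Every constraint is connected, and there is a locally bounded Borel function $A:I\to\mathbb R$ such that every defining function $g$ satisfies*

$$
\mathbf v^T\nabla^2g(\mathbf x)\,\mathbf v\ \ge\ \sum_i g_i(\mathbf x)A(x_i)v_i^2
\quad\text{whenever } g(\mathbf x)=0,\ \ \nabla g(\mathbf x)\cdot\mathbf v=0. \tag{1}
$$

*Given such an $A$, any $\phi$ with $\phi'=\exp\int A$ convexifies $\Gamma$.*

Thus connectedness, assumed separately for each system, forces convexity in one common coordinate. Note also that (1) is linear in the unknown function $A$.

Throughout Sections 3–5, $\Gamma$ contains a comparison $c$ and is not order closed. Reflecting the real line exchanges maximum with minimum and replaces $c$ by $c(-y,-x,-z)$. It may therefore be assumed that $c_z<0$. Two elementary properties are used repeatedly.

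**Property 1.** By the implicit function theorem, $c(s,t,z)=0$ has a $\mathcal C^2$ solution $z=z(s,t)$ on a neighborhood of the diagonal of $I^2$. Hence any two points of $I$ are the ends of a finite *chain* $t_0,\dots,t_r$ for which every $z(t_{j-1},t_j)$ is defined.

**Property 2.** Some $C^0\in\Gamma$ contains two points whose maximum $\mathbf m$ is not in $C^0$. Let $\mathbf l$ be their minimum, and put

$$D=\{\mathbf u\in[\mathbf l,\mathbf m]:\ \mathbf u\le\mathbf x\le\mathbf m\text{ for some }\mathbf x\in C^0\}.$$

Then $\mathbf m\notin D$, whereas $D$ contains every point of $[\mathbf l,\mathbf m]$ that differs from $\mathbf l$ in at most one coordinate. Take a finite rectangular grid in $[\mathbf l,\mathbf m]$ containing $\mathbf l$ and $\mathbf m$, and a minimal grid point $\mathbf u\notin D$. It exceeds $\mathbf l$ in at least two coordinates $i,j$. Lowering either of them by one grid step gives a point of $D$.

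## 3. Libraries with a Hole

A hole contains points $p<q$ with nothing between them, so $\{p,q\}$ is definable. These two values serve as *false* and *true*. They are first made to control arbitrary bounds.

**LEMMA 1** *For every compact $K\subset I$ there is a $\Delta>0$ such that, for each $\alpha\in K$, the following two systems of comparisons exist. Each involves $b$, $x$ and bounded auxiliary variables.*

*(i) An upward switch at $\alpha$. For $b=q$ it is satisfiable exactly when $x\ge\alpha$. For $b=p$ it is satisfiable whenever $x\ge\alpha-\Delta$.*

*(ii) A downward switch at $\alpha$. For $b=p$ it is satisfiable exactly when $x\le\alpha$. For $b=q$ it is satisfiable whenever $x\le\alpha+\Delta$.*

**Proof:** Fix $\alpha_0\in K$ and a chain $q=t_0,\dots,t_r=\alpha_0$, and let $z_j=z(t_{j-1},t_j)$. Put $t_0'=p$. Choose successively $t_j'<t_j$ with $c(t_{j-1}',t_j',z_j)\le0$, which is possible because $c(t'_{j-1},t_j,z_j)<0$. For $\alpha$ near $\alpha_0$, set $w_0=b$ and impose

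$$t_j'\le w_j\le t_j,\quad c(w_{j-1},w_j,z_j)\le0\quad(1\le j\le r),\qquad c(w_r,x,z(\alpha_0,\alpha))\le0 .$$

If $b=q$, monotonicity forces $w_j=t_j$, and the last inequality says $x\ge\alpha$. If $b=p$, take $w_j=t_j'$. Since $c(t_r',\alpha_0,z(\alpha_0,\alpha_0))<0$, the last inequality holds for $x\ge\alpha-\Delta$, with one $\Delta>0$ for all $\alpha$ near $\alpha_0$. A finite cover of $K$ proves (i). For (ii), take a chain from $\alpha_0$ to $p$ and argue in the same way with the first two arguments of $c$ exchanged. ■

**THEOREM 3** *If $\Gamma$ contains a comparison, is not order closed, and has a hole, then the conclusion of Theorem 1(b) holds.*

**Proof:** Fix $t\in I$ and $z_0=z(t,t)$. Apply Lemma 1 to a compact interval whose interior contains $t$, $z_0$ and the coordinates of $\mathbf l,\mathbf m$, and take Δ small. Variables named $b$ are restricted to $\{p,q\}$.

Use Property 2 with grid steps at most Δ. Require $\mathbf x\in C^0\cap[\mathbf l,\mathbf m]$ and $x_r\ge u_r$ for $r\ne i,j$. Attach an upward switch at $u_i$ to $(b_1,x_i)$ and one at $u_j$ to $(b_2,x_j)$. If $b_1$ and $b_2$ are both true, a solution would give $\mathbf u\in D$. If either is false, Property 2 supplies a solution. Hence $\neg b_1\vee\neg b_2$ is definable.

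Next require $c(x,y,z)\le0$, with $x,y,z$ within Δ of $t,t,z_0$. Attach an upward switch at $t+\eta$ to $(b_1,x)$, and downward switches at $t$ and $z_0$ to $(b_2,y)$ and $(b_3,z)$. The assignment $(q,p,p)$ is infeasible because $c(t+\eta,t,z_0)>0$. For small $\eta>0$, the points

$$(t+\eta-\Delta,\,t,\,z_0),\qquad(t+\eta,\,t+\Delta,\,z_0),\qquad(t+\eta,\,t,\,z_0+\Delta)$$

satisfy $c\le0$, and each of the other assignments admits one of them. Hence $\neg b_1\vee b_2\vee b_3$ is definable. Setting $b_1=q$ gives the disjunction of two variables.

Now $b_1\vee b_2\vee b_3$ is obtained from $(b_1\vee b)\wedge(\neg b\vee b_2\vee b_3)$ by projecting out $b$. Consequently a single system Σ defines the relation "exactly one of $b_1,b_2,b_3$ is true". Widen the bounds of Σ by at most $\epsilon_0$ to rational values, identically for $b_1,b_2,b_3$. By compactness, if $\epsilon_0$ is small then every $\epsilon_0$-solution has $(b_1,b_2,b_3)$ within $(q-p)/3$ of a permitted triple.

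Given an instance of positive one-in-three satisfiability, which is NP-complete [15], use one copy of the widened Σ per clause. A satisfying assignment extends to an exact solution. Conversely, any $\epsilon_0$-solution rounds to a satisfying assignment. ■

## 4. Propagation of Small Displacements

It is assumed from here through Section 5.2 that $\Gamma$ has no hole.

A *direction* is a pair $\ell=(t,\sigma)$ with $t\in I$ and $\sigma=\pm1$. Its local coordinate is $\xi=\sigma(x-t)$, and $-\ell=(t,-\sigma)$. A *link* from $\ell$ to $\ell'$ is a definable binary relation that coincides near $\xi=\xi'=0$ with

$$\xi'\ge\psi(\xi),\qquad \psi\in\mathcal C^2,\quad\psi(0)=0,\quad\psi'(0)>0 .$$

The function ψ is its *profile* and $\psi'(0)$ is its *gain*. A link from $\ell$ to itself is a *loop*.

Links can be composed by confining the middle variable to a small interval and projecting it out. The gains then multiply. A link from $\ell$ to $\ell'$ of gain γ is also a link from $-\ell'$ to $-\ell$ of gain $1/\gamma$. Together with Property 1, this shows that any two directions of the same sign are linked.

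Suppose that a defining function has $g(\mathbf x)=0$ and $g_i(\mathbf x)g_j(\mathbf x)\ne0$ for some $i\ne j$. Freezing the other variables gives a link

$$\text{from }(x_i,\operatorname{sgn}g_i)\text{ to }(x_j,-\operatorname{sgn}g_j).\tag{2}$$

For an equality constraint one first obtains the graph $\xi'=\psi(\xi)$, which becomes a link when composed with a loop.

**LEMMA 2** *There is a link from every direction to every other.*

**Proof:** Applying (2) to the last two arguments of $c$ gives a link from a negative direction to a positive one. It remains to find a zero of a defining function at which two partial derivatives are positive.

Apply Property 2 to the grid of vertices of $[\mathbf l,\mathbf m]$. Let $B$ be the rectangle with sides $[l_i,m_i]$, $[l_j,m_j]$, and $B_r=[u_r,m_r]$ for $r\ne i,j$. Let $P$ be the projection of $C^0\cap B$ on $(x_i,x_j)$. It misses the corner $(m_i,m_j)$ but meets both sides through that corner. Define

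$$a=\max\{s:(s,m_j)\in P\}<m_i,\qquad b=\max\{s:(m_i,s)\in P\}<m_j .$$

Some point of $P$ has $x_i>a$ and $x_j>b$. Suppose not. Then $P'=P\cap\{x_i\ge a,\ x_j\ge b\}$ lies on the lines $x_i=a$ and $x_j=b$. Its projections are intervals, so it contains $(a+\delta,b)$ and $(a,b+\delta)$ for small $\delta>0$. Let $z_0=z(t,t)$, and take links from $(t,+)$ to $(a,+)$ and from $(z_0,+)$ to $(b,+)$, with profiles $\psi_1,\psi_2$. On a small square $[a,a+\delta]\times[b,b+\delta]$ they make the condition

$$c\big(t+\eta,\ t+\psi_1^{-1}(x_i-a),\ z_0+\psi_2^{-1}(x_j-b)\big)\le0$$

definable. For small $\eta>0$ it holds at $(a+\delta,b)$ and $(a,b+\delta)$, and fails near $(a,b)$. Intersect it with $P'$ and project on $x_i$. The result contains $a$ and $a+\delta$ but no point immediately to the right of $a$. This is a hole, a contradiction.

Therefore $P$ has a componentwise maximal point $(\alpha,\beta)$ with $a<\alpha<m_i$ and $b<\beta<m_j$. Enlarge the sides $B_r$, $r\ne i,j$, slightly at both ends to obtain $B'$. Minimize

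$$e^{n(\alpha-x_i)}+e^{n(\beta-x_j)}+n\sum_{r\ne i,j}\operatorname{dist}(x_r,B_r)^2$$

over $C^0\cap B'$. The minimum is at most 2. As $n\to\infty$, every limit of minimizers thus lies in $C^0\cap B$ and has $x_i\ge\alpha$, $x_j\ge\beta$. By maximality it has $(x_i,x_j)=(\alpha,\beta)$. For large $n$ the minimizers are therefore interior to $B'$. The objective has negative derivatives in $x_i$ and $x_j$. The Lagrange multiplier rule now gives a defining function with $g=0$, $g_i>0$ and $g_j>0$. ■

**LEMMA 3** *At every direction, the gains of loops are dense in $(0,\infty)$.*

**Proof:** Let $G$ be the set of gains at $\ell$. It is nonempty and closed under products. Reversing a loop and composing with fixed links between $\ell$ and $-\ell$ shows that $\gamma\in G$ implies $\kappa/\gamma\in G$, for a fixed $\kappa>0$.

Near a zero $(t,t,z_0)$ of $c$, the comparison reads $\zeta_3\ge\Psi(\zeta_1,\zeta_2)$. Here $\zeta_1=x-t$, $\zeta_2=z_0-z$, $\zeta_3=y-t$, and both partial derivatives of Ψ are positive. Fix links $\psi_1,\psi_2$ from $\ell$ to the first two of these directions, and $\psi_3$ from the third to $\ell$. Any loop ψ of gain γ then produces a loop with profile

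$$\psi_3\big(\Psi(\psi_1(\xi),\psi_2(\psi(\xi)))\big).$$

Its gain is $a+b\gamma$, with fixed $a,b>0$. Freezing $\zeta_2=0$ instead gives the gain $a$.

Thus $G$ contains some $\gamma\ne1$, and with it $\gamma^n$ and $\kappa/\gamma^n$. The closure of $\log G$ is a closed subsemigroup of $\mathbb R$ with elements of both signs, and hence a subgroup. It is not discrete, since $a+b\gamma\to a$ as $\gamma\to0$ in $G$. It is therefore $\mathbb R$. ■

## 5. Construction of the Convexifying Transformation

### 5.1. A First Order Kernel

A map $f:I\times I\to I$ is a *compatible mean* if $f(s,t)$ lies between $s$ and $t$, and applying $f$ componentwise to two points of any constraint gives a point of that constraint. Such a map preserves every definable set. No continuity is required.

**LEMMA 4** *If $a<m<b$ in $I$, some compatible mean has $f(a,b)=m$.*

**Proof:** Regard each value $f(s,t)$ as a variable bounded between $s$ and $t$. Compatibility is an infinite system over Γ in these variables. Every finite subsystem has the two solutions $f(s,t)=s$ and $f(s,t)=t$. Since there is no hole, it also has a solution with $f(a,b)=m$. Tychonoff's theorem completes the proof. ■

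**LEMMA 5** *There is a function $V:I\times I\to[-\infty,\infty]$, zero on the diagonal, with the following properties.*

*(i) $V(t,t+\delta)=\delta+E(t,\delta)\delta^2$, where $E$ is bounded near each point of $I\times\{0\}$.*

*(ii) If $g$ is a defining function, $g(\mathbf x)=g(\mathbf y)=0$, and all $V(x_i,y_i)$ are finite, then $\sum_i g_i(\mathbf x)V(x_i,y_i)\le0$.*

**Proof:** Fix $\ell_0=(t_0,+)$ and loops $\psi_-,\psi_+$ at $\ell_0$ with gains $\gamma_-<1<\gamma_+$. Choose $\delta_0>0$ so small that both loops are described by their profiles on $[0,\delta_0]^2$, each profile has derivative at least half its gain there, and for some $\lambda<1$,

$$\psi_-(\delta)\le\lambda\delta,\qquad\psi_+^{-1}(\delta)\le\lambda\delta\qquad(0\le\delta\le\delta_0).$$

For large $n$, Lemma 4 gives compatible means with $f_n(t_0,t_0+\delta_0)=t_0+1/n$. Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers, and set

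$$V(s,t)=\lim_{\mathcal U}\ n\,\big(f_n(s,t)-s\big).$$

Expanding $g(f_n(\mathbf x,\mathbf y))\le0=g(\mathbf x)$ to first order proves (ii). It will be shown that (i) holds after multiplying $V$ by a positive constant.

For $\ell=(t,\sigma)$ and $\delta>0$, put $\rho_\ell(\delta)=\sigma V(t,t+\sigma\delta)/\delta\in[0,\infty]$. Consider a link from $\ell$ to $\ell'$ with profile ψ and gain γ. For small $\delta,\delta'>0$,

$$\delta'\ge\psi(\delta)\quad\Longrightarrow\quad\delta'\rho_{\ell'}(\delta')\ \ge\ \gamma\,\delta\,\rho_\ell(\delta).\tag{3}$$

Indeed, the link contains $(0,0)$ and $(\delta,\delta')$. It therefore contains their image $(\xi_n,\xi_n')$ under $f_n$, and $\xi_n'\ge\psi(\xi_n)\ge\gamma\xi_n/2\ge0$. If $n\xi_n'$ has a finite limit, then $\xi_n\to0$ along $\mathcal U$ and (3) follows. Otherwise (3) is trivial. In particular,

$$\rho_{\ell'}(\psi(\delta))\ge e^{-O(\delta)}\rho_\ell(\delta).\tag{4}$$

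Write $\rho=\rho_{\ell_0}$. Iterate (4) along $\psi_-$ and along $\psi_+^{-1}$. The errors form geometric series, so there is a constant Λ with

$$\rho(\psi_-^{\,r}(\delta))\ge e^{-\Lambda\delta}\rho(\delta),\qquad\rho(\psi_+^{-r}(\delta))\le e^{\Lambda\delta}\rho(\delta)\qquad(r\ge0,\ 0<\delta\le\delta_0).\tag{5}$$

Superscripts here denote iteration. Since $\rho(\delta_0)=1/\delta_0$, it follows that $\limsup\rho>0$ and $\liminf\rho<\infty$ as $\delta\downarrow0$.

These two limits agree. Given $\theta>0$, Lemma 3 provides finitely many loops such that each $s\in[\gamma_-/2,1]$ satisfies $(1+\theta/2)\gamma\le s\le(1+\theta)\gamma$ for one of their gains γ. Let δ be small and $0<\delta'\le\delta$. Choose an iterate $\delta''=\psi_-^{\,r}(\delta)$ with $\psi_-(\delta'')<\delta'\le\delta''$, and take the loop ψ corresponding to $s=\delta'/\delta''$. Then $\psi(\delta'')\le\delta'$, and (3) and (5) give

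$$\rho(\delta')\ \ge\ \frac{\rho(\delta'')}{1+\theta}\ \ge\ \frac{e^{-\Lambda\delta}\rho(\delta)}{1+\theta}.$$

Hence $\liminf\rho\ge\limsup\rho/(1+\theta)$ for every θ. Thus ρ has a limit $\rho_*\in(0,\infty)$, and (5) yields

$$e^{-\Lambda\delta}\le\rho(\delta)/\rho_*\le e^{\Lambda\delta}\qquad(0<\delta\le\delta_0).\tag{6}$$

Links to and from $\ell_0$, together with (4), now give $\rho_\ell(\delta)=\rho_*(1+O(\delta))$ at every direction.

This estimate is locally uniform in the base point. Indeed, for $t'$ near $t$, the comparison with third argument $z(t,t')$ or $z(t',t)$ links $(t,\sigma)$ and $(t',\sigma)$ both ways. These links are valid on a common neighborhood, and their profiles depend continuously on $t'$ in the $\mathcal C^2$ norm. Replacing $V$ by $V/\rho_*$ proves (i). ■

### 5.2. The Second Order Condition

For a smooth convexifying φ, one such kernel is $(\phi(t)-\phi(s))/\phi'(s)$, and then $2E$ tends to $\phi''/\phi'$. In general $E$ need not have a limit or be measurable. The remedy is to take the midpoint of its upper and lower envelopes and average over scales.

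**LEMMA 6** *Condition (1) has a locally bounded Borel solution.*

**Proof:** The *θ-window* of $(t,\delta)$ is the set of $(t',\delta')$ with $|t'-t|<\theta$ and $|\delta'-\delta|<\theta|\delta|$. Let $E_\theta^+(t,\delta)$ and $E_\theta^-(t,\delta)$ be the supremum and infimum of $E$ over this window. For small θ and δ they are bounded. They are also semicontinuous in δ, hence measurable.

For measurable functions bounded near zero, define

$$\mathcal M w=\lim_{\mathcal U}\frac1{2n}\int_{e^{-2n}<|\delta|<e^{-n}}w(\delta)\,\frac{d\delta}{|\delta|}.$$

This functional is linear and positive, preserves constants, and is unchanged by the substitution $\delta\mapsto v\delta$ for $v\ne0$. Put

$$A^\pm(t)=2\lim_{\theta\downarrow0}\mathcal M E^\pm_\theta(t,\cdot),\qquad A=\tfrac12(A^++A^-).$$

The limits exist by monotonicity and are locally bounded. If $|t'-t|<\theta/2$, the $\theta/2$-window of $(t',\delta)$ lies in the θ-window of $(t,\delta)$. Hence $A^+$ is upper semicontinuous and $A^-$ is lower semicontinuous, so $A$ is Borel.

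Fix $g,\mathbf x,\mathbf v$ as in (1), and let $J=\{i:g_i(\mathbf x)v_i\ne0\}$. Since $\nabla g\cdot\mathbf v=0$, either $J$ is empty or $|J|\ge2$. Define

$$r_i=\tfrac12|g_i(\mathbf x)|\,v_i^2\,\big(A^+(x_i)-A^-(x_i)\big)\ge0 .$$

Choose $j\in J$ with the least $r_j$. If $J$ is empty, choose any $j$ with $g_j(\mathbf x)\ne0$.

Let θ be small and $0<|s|\le\theta$. For $i\in J\setminus\{j\}$, choose $(x_i',\delta_i)$ freely in the θ-window of $(x_i,sv_i)$. For the other $i\ne j$, put $(x_i',\delta_i)=(x_i,sv_i)$. The implicit function theorem determines $x_j'$ and $\delta_j$ so that $g(\mathbf x')=g(\mathbf x'+\boldsymbol\delta)=0$, with

$$x_j'=x_j+O(\theta),\qquad\delta_j=sv_j+O(\theta|s|).$$

By Taylor's theorem, $\nabla g(\mathbf x')\cdot\boldsymbol\delta=-\frac12\boldsymbol\delta^T\nabla^2g(\mathbf x'')\boldsymbol\delta$ at a point $\mathbf x''=\mathbf x+O(\theta)$. Insert Lemma 5(i) into Lemma 5(ii) and divide by $s^2$. This gives

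$$\sum_{i\in J}g_i(\mathbf x)v_i^2\,E(x_i',\delta_i)\ \le\ \tfrac12\mathbf v^T\nabla^2g(\mathbf x)\mathbf v+\omega(\theta),$$

where $\omega(\theta)\to0$ uniformly in $s$ and the free choices. If $J$ is empty, (1) follows.

Otherwise $(x_j',\delta_j)$ lies in an $O(\theta)$-window of $(x_j,sv_j)$. Bound term $j$ from below by its infimum over that window, and then take the supremum over the free choices. Apply $\mathcal M$ in the variable $s$, and let $\theta\downarrow0$. The result is

$$\sum_{i\in J}g_i(\mathbf x)v_i^2A(x_i)+\sum_{i\in J\setminus\{j\}}r_i-r_j\ \le\ \mathbf v^T\nabla^2g(\mathbf x)\mathbf v .$$

Since $|J|\ge2$ and $r_j$ is least, this implies (1). ■

### 5.3. From Local to Global Convexity

The Tietze–Nakajima theorem [16] states that a closed, connected, locally convex subset of $\mathbb R^k$ is convex.

**Proof of Theorem 2:** The implications (i) ⇒ (ii) ⇒ (iii) are immediate.

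Assume (iii). Lemma 6 gives $A$. Suppose that, for a constraint $C$ and a compact rectangle $B\subset I^k$, the set $C\cap B$ splits into two disjoint nonempty compact parts. Choose one point from each part so that their $\ell_1$ distance is least. As there is no hole, the rectangle they span contains a third point of $C$. That point is strictly closer to each of them, a contradiction. Hence every $C\cap B$ is connected, and so is $C$. This proves (iv).

Assume (iv), and let $\phi'=\exp\int A$. Then $\phi'$ is positive and locally Lipschitz, and $\phi''=A\phi'$ almost everywhere. Near a zero of a defining function, renumber the variables so that $g\le0$ reads

$$\sigma\big(x_k-F(x_1,\dots,x_{k-1})\big)\le0,\qquad\sigma=\pm1,\quad F\in\mathcal C^2 .$$

Condition (1) says that $\sigma Q(\mathbf w)\le0$ for all $\mathbf w$, where

$$Q(\mathbf w)=\mathbf w^T\nabla^2F\,\mathbf w+A(F)\,(\nabla F\cdot\mathbf w)^2-\sum_iF_i\,A(x_i)\,w_i^2 .$$

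In the variables $u_i=\phi(x_i)$, the surface is a graph $u_k=\Phi(u_1,\dots,u_{k-1})$. Its partial derivatives $\Phi_i=\phi'(F)F_i/\phi'(x_i)$ are locally Lipschitz.

The identity $\nabla(\phi'\circ F)=A(F)\phi'(F)\nabla F$ holds almost everywhere. Where $\nabla F\ne0$, this is because preimages of null sets under $F$ are null. Where $\nabla F=0$, both sides vanish. Therefore, almost everywhere,

$$\sum_{i,r}\Phi_{ir}\,\phi'(x_i)\phi'(x_r)\,w_iw_r=\phi'(F)\,Q(\mathbf w).$$

It follows that $\sigma\Phi$ is locally concave. For an equality both signs apply, and Φ is locally affine. In either case $\phi(C)$ is locally convex.

Being a connected manifold, possibly with boundary, $C$ is path connected. Any two points of $\phi(C)$ therefore lie in one component of $\phi(C\cap B)$ for some compact rectangle $B$. This component is compact, connected and locally convex, hence convex. This proves (i). ■

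Theorems 2 and 3 together prove Theorem 1(b).

### 5.4. Homogeneous Libraries

For homogeneous constraints, the power and logarithmic transformations are the only ones needed.

**THEOREM 4** *Let $I=(0,\infty)$, and let $\Gamma$ contain a comparison, not be order closed, and have positively homogeneous defining functions. If $\Gamma$ is convexifiable, it is convexified by $\log t$ or by $t^r/r$ for some $r\ne0$.*

**Proof:** Estimate (6) holds at every direction, with constants determined by two loops there. Dilations preserve definability, so loops at $(1,\sigma)$ give loops at $(t,\sigma)$. This replaces $\delta_0$ by $t\delta_0$ and Λ by $\Lambda/t$. Hence the function of Lemma 6 has $tA(t)$ bounded on $I$.

By homogeneity, $|\lambda|A(|\lambda|t)$ also solves (1) for every $\lambda\ne0$. Applying $\mathcal M$ in λ gives a solution of the form $(r-1)/t$. Theorem 2 now applies with $\phi'(t)=t^{r-1}$. ■

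## 6. Procedure for Locating All Solutions

### 6.1. Description

Let Γ contain a comparison and be order closed or convexifiable. Enlarge $K$ slightly so that its endpoints are rational, and let $T$ be a uniform grid on $K$ with small spacing δ. Distances are taken in the maximum norm. Implied constants depend only on Γ and $K$.

Let $L$ be an integer Lipschitz constant for the defining functions on $K^k$. For each constraint $C$, evaluate its defining functions on $T^k$ with error at most δ. Let $T_C$ consist of the grid points where the computed values are at most $(L+1)\delta$. Then $T_C$ contains every grid point within δ of $C\cap K^k$. Conversely, every point of $T_C$ is within $O(\delta)$ of $C$, because on compact sets the gradients are bounded away from zero near the zero sets.

The following is the basic linear relaxation of constraint satisfaction, whose rounding by symmetric operations is studied in [12]:

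$$
\begin{aligned}
&\mu_v(t)\ge0,\qquad\sum_{t\in T}\mu_v(t)=1,\qquad\mu_v(t)=0\ \text{ for }t\notin[x_v^L-\delta,\,x_v^U+\delta],\\
&\lambda_j(\boldsymbol\tau)\ge0,\qquad\sum_{\boldsymbol\tau\in T_{C_j}:\ \tau_i=t}\lambda_j(\boldsymbol\tau)=\mu_{v(j,i)}(t)\qquad\text{for all }j,i,t .
\end{aligned}\qquad\textbf{(R)}
$$

Its size is polynomial in $N$, $M$ and $1/\delta$, and it does not involve φ.

**THEOREM 5** *Under the assumptions of this section, if **(S)** has a solution then **(R)** is feasible. If **(R)** is feasible, then **(S)** has an $O(\delta)$-solution.*

**Proof:** For the first statement, round a solution to the grid and use point masses. For the second, suppose that **(R)** is feasible.

If the constraints are closed under maximum, let $\hat x_v$ be the largest $t$ with $\mu_v(t)>0$. The values of $\hat{\mathbf x}$ in constraint $j$ form the maximum of the tuples with $\lambda_j(\boldsymbol\tau)>0$. Replace each tuple by a point of $C_j$ within $O(\delta)$. The maximum then moves by $O(\delta)$ and lies in $C_j$. Closure under minimum is symmetric.

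If Γ is not order closed, take φ from Theorem 2(iv). It is bi-Lipschitz on a neighborhood of $K$. Put

$$\hat x_v=\phi^{-1}\Big(\sum_t\mu_v(t)\,\phi(t)\Big).$$

The values in constraint $j$ form the φ-average of its tuples with weights $\lambda_j$. Replacing the tuples by nearby points of $C_j$ moves this average by $O(\delta)$. The new average lies in $C_j$, since $\phi(C_j)$ is convex.

In both cases, projecting $\hat{\mathbf x}$ on the bounds moves it by at most δ and gives an $O(\delta)$-solution. ■

Taking δ proportional to ε proves the decision statement of Theorem 1(a).

To compute the rounded point within $O(\delta)$, it suffices to know φ on $T$ within error δ. For fixed ε this is a finite table, independent of the system, and it is built into the algorithm below.

### 6.2. Algorithmic Steps

The partitioning scheme is that of [13], with **(R)** as the relaxation and with depth-first selection.

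**STEP 0** - *Initialization.* Choose δ so that rounding gives ε-solutions. Solve **(R)** on the initial rectangle, and stop if it is infeasible. Otherwise place the rectangle and its rounded point on a stack.

**STEP 1** - *Selection.* Stop if the stack is empty. Otherwise remove its top entry.

**STEP 2** - *Output.* If all sides of the rectangle are at most ε, output it with its point and return to STEP 1.

**STEP 3** - *Partitioning.* Bisect a longest side. A half containing the stored point inherits that point and is placed on the stack.

**STEP 4** - *Relaxation.* Solve **(R)** on the other half. Discard this half if **(R)** is infeasible, and otherwise place it on the stack with its rounded point. Return to STEP 1.

No discarded rectangle contains a solution. Each selected rectangle is either output or followed immediately by one of its halves. At most $O(N\log(2+1/\epsilon))$ linear programs are therefore solved before the next output or termination. This completes the proof of Theorem 1.

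## 7. Illustrative Examples

**Example 1.** Let $I=(0,\infty)$ and $M_a(y,z)=((y^a+z^a)/2)^{1/a}$, with $M_0=\sqrt{yz}$. Consider the library

$$x\le M_a(y,z),\qquad x\ge M_b(y,z).$$

It contains a comparison and is not order closed. At $\mathbf x=(t,t,t)$ and $\mathbf v=(0,1,-1)$, condition (1) reads $a-1\le tA(t)\le b-1$. The library is therefore NP-hard whenever $a>b$. If $a\le b$, the standard convexity properties of power means show that $t^a/a$ convexifies it, with $\log t$ used for $a=0$. The threshold is exactly $a=b$.

**Example 2.** Let a library on $(0,\infty)$ contain $yz\le x$ and not be order closed. Put $B(t)=1+tA(t)$. At $x=yz$ and $\mathbf v=(x(a+b),ya,zb)$, condition (1) becomes

$$B(yz)(a+b)^2\ge B(y)a^2+B(z)b^2 .$$

Taking $b=0$ shows that $B$ is constant, and varying the sign of $ab$ gives $B=0$. The same argument applies to $x\le yz$. Such a library is tractable if the exponential transformation makes every constraint convex, and is NP-hard otherwise. In particular:

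| | $x\le y+z$ | $x\ge y+z$ |
|---|---|---|
| $x\le yz$ | closed under maximum | convexified by $\log$ |
| $x\ge yz$ | NP-hard | closed under minimum, and convexified by $\log$ |

**Example 3.** The comparison cannot simply be dropped from Theorem 1. On $\mathbb R$, the library $\{x+y=0,\ y=x+\frac12\sin x\}$ is not order closed. It is not convexifiable either, since identifying $x$ with $y$ in the second equation gives a hole. Nevertheless it is tractable. On a grid, each monotone inequality in two variables is a conjunction of two-literal clauses in the statements $x\ge t$, as in [8]. Approximate feasibility thus reduces to 2-satisfiability, which is solvable in polynomial time [4].

## 8. Summary and Conclusions

A complete classification was obtained for the approximate solution of systems built from a finite library of regular $\mathcal C^2$ constraints containing a comparison. If the library is order closed or convexifiable, then on any fixed compact range one linear relaxation decides approximate feasibility, with an error independent of the size of the system. Branch and bound then localizes all solutions with polynomial delay for each fixed tolerance. All other libraries in the class are NP-hard at a fixed tolerance.

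When the library is not order closed, the dividing line has two further descriptions. One is the connectedness of all solution sets. The other is the connectedness of each constraint together with the solvability of the linear inequalities (1).

Libraries without a comparison and constraints with singular zero sets are not classified here. Nor is exact feasibility, or solvability in time polynomial in $\log(1/\epsilon)$.
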